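# The cost of sample splitting for positive definite estimators of large covariance matrices

Claude

*Autonomous unpublished manuscript*

## Summary

The positive definite lasso estimator of Rothman (2012) has error bounds that depend on the dimension $p$ only through $\log p$ when its tuning parameter is set by theory. We show that these bounds fail, under the same assumptions on the data, when the parameter is selected from an interval or a fine grid by the accompanying sample-splitting rule. We take the mean as known, let $p$ grow as a power of the sample size $n$, and let the barrier weight vanish as the theory prescribes. For a vector of pairwise independent signs, the Frobenius error of the correlation estimator is at least of order $(n^{-1}p\log p)^{1/2}$, however many splits are used. When the power exceeds one, a second bounded distribution with identity covariance makes the estimator inconsistent in the spectral norm, and this persists under multifold cross-validation. When the power is below one, we prove an upper bound that matches the Frobenius lower bound for bounded variables with a well-conditioned covariance matrix having $O(p)$ nonzero entries.

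*Some key words*: Barrier function; Cross-validation; High-dimensional data; Lower bound; Sparsity; Walsh function.

## 1. Introduction

Convergence rates for sparse covariance estimators are usually proved for a tuning parameter equal to a large multiple of $(n^{-1}\log p)^{1/2}$. They need only a tail condition on each variable separately. In applications the multiple is unknown, and the parameter is chosen by splitting the sample. We ask how much of the theory survives this substitution.

We write $\|M\|$, $\|M\|_F$, $|M|_1$ and $|M|_\infty$ for the spectral norm, the Frobenius norm, the sum of absolute entries and the largest absolute entry of a matrix $M$, and set $\langle M,M'\rangle=\mathrm{tr}(M^{\mathrm T}M')$. The diagonal and off-diagonal parts of $M$ are $M^+$ and $M^-$, and its extreme eigenvalues are $\varphi_{\min}(M)$ and $\varphi_{\max}(M)$. The function $\eta_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$ acts on matrices entrywise, and $\mathcal T_\lambda(M)=M^++\eta_\lambda(M^-)$.

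Given the sample covariance and correlation matrices $S$ and $R$, Rothman (2012) introduced

$$
\hat\Theta_\lambda=\underset{\Theta\succeq0}{\mathrm{argmin}}\,\bigl(\|\Theta-R\|_F^2/2-\tau\log\det\Theta+\lambda|\Theta^-|_1\bigr),\qquad \hat\Sigma_\lambda=(S^+)^{1/2}\hat\Theta_\lambda(S^+)^{1/2}. \tag{1}
$$

Suppose that the population covariance matrix is well conditioned, that it has $s=o(n/\log p)$ nonzero off-diagonal entries, and that each variable is sub-Gaussian. His Theorem 1 then bounds the Frobenius error of $\hat\Theta_\lambda$ and the spectral error of $\hat\Sigma_\lambda$ by $O_P[\{n^{-1}(s+1)\log p\}^{1/2}]$. As in Rothman et al. (2008), the correlation scale is what allows $s+1$ to appear here instead of $s+p$. To select $\lambda$, he used the rule of Bickel & Levina (2008), which minimizes Frobenius distance to the covariance matrices of validation samples of size $n/\log n$.

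Existing analyses of such rules do not cover this setting. Bickel & Levina (2008) proved a Frobenius oracle property for hard thresholding with Gaussian data, at a squared error proportional to $p$, and left the spectral norm bound open. Cai & Liu (2011) obtained a spectral norm bound for cross-validated adaptive thresholding, for Gaussian data and a grid of fixed size. The oracle results of Boileau et al. (2021) concern Frobenius loss and exclude very sparse matrices. On the negative side, Fang et al. (2013) reported that the $n/\log n$ split did poorly in simulations, and Lyu et al. (2024) showed that cross-validation can fail to recover the graph of a Gaussian model. Failure to recover a graph, however, is compatible with accurate estimation.

We show that sample splitting can destroy consistency even when the variables are bounded and the covariance matrix is the identity. For $p=n^{\gamma+o(1)}$, a vanishing barrier weight and a sufficiently fine search over $\lambda$, the rule brings back the term $n^{-1}p\log p$ that the correlation scale had removed. For $\gamma>1$ it can give an estimator that is inconsistent in the spectral norm and has a polynomially diverging condition number. For $\gamma<1$ we prove an upper bound for the estimator refitted to the full sample. It shows that our Frobenius lower bound is the exact worst-case rate for bounded variables with a well-conditioned covariance matrix and $s=O(p)$.

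## 2. The estimator with a selected tuning parameter

### 2·1. *Methodology*

Let $X_1,\ldots,X_n$ be independent copies of a mean-zero vector $X=(X_{(1)},\ldots,X_{(p)})^{\mathrm T}$ with covariance matrix $\Sigma_0$ and correlation matrix $\Theta_0$. As the mean is known, we take $S=n^{-1}\sum_tX_tX_t^{\mathrm T}$. A variable with zero sample variance is given the corresponding row and column of $I$ in $R$. We allow $\tau=0$ in (1), which gives a correlation version of the estimator of Xue et al. (2012) with eigenvalue floor zero. The solution is constant for $\lambda\geqslant1$.

Let $I_1,\ldots,I_N\subset\{1,\ldots,n\}$ be validation sets of size $n_2$, chosen independently of the data, and put $n_1=n-n_2$. Let $V_k$ be the sample covariance of the observations in $I_k$, and let $S_k$, $R_k$, $\hat\Theta_{k\lambda}$ and $\hat\Sigma_{k\lambda}$ be computed from the remaining observations. The selected parameter $\hat\lambda$ is any measurable minimizer, over a set $\Lambda$, of

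$$
\mathrm{CV}(\lambda)=N^{-1}\sum_{k=1}^N\|\hat\Sigma_{k\lambda}-V_k\|_F^2. \tag{2}
$$

The final estimators $\hat\Theta_{\hat\lambda}$ and $\hat\Sigma_{\hat\lambda}$ use all $n$ observations.

### 2·2. *Two models with identity covariance*

Let $w=2^d$, and let $\mathbb F_2^d$ denote $\{0,1\}^d$ with addition modulo two. The Walsh functions are $\chi_a(u)=(-1)^{a^{\mathrm T}u}$ for $a,u\in\mathbb F_2^d$. Let $U$ be uniform on $\mathbb F_2^d$, and let $e,e_0,e_1,\ldots$ be symmetric signs, all independent.

*Model* 1. Set $p=w$ and $X=W$, where $W_a=e\chi_a(U)$ for $a\in\mathbb F_2^d$.

This is the classical construction of pairwise independent signs. Up to row signs, its data matrix is the subsampled Hadamard matrix familiar from compressed sensing (Rudelson & Vershynin, 2008).

*Model* 2. Fix $0<\epsilon<1/2$ and $K\geqslant2$, and put $q=\lceil w^{1-\epsilon}\rceil$ and $\pi=\epsilon/K^2$. Let $\xi$ be an independent Bernoulli variable with mean $\pi$. Set $p=w+q+1$ and $X=(W^{\mathrm T},Y_0,\ldots,Y_q)^{\mathrm T}$, where

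$$
Y_0=e_0(\xi/\pi)^{1/2},\qquad Y_j=e_j\Bigl\{K\xi+\frac{1-\pi K}{1-\pi}(1-\xi)\Bigr\}^{1/2}\quad(j=1,\ldots,q).
$$

In both models $\Sigma_0=\Theta_0=I$, and the variables are bounded uniformly in $p$. In Model 2, for distinct $i,j\geqslant1$,

$$
\mathrm{var}(W_aY_0)=\mathrm{var}(W_aY_j)=1,\qquad\mathrm{var}(Y_iY_j)\leqslant1+\epsilon,\qquad\mathrm{var}(Y_0Y_j)=K. \tag{3}
$$

### 2·3. *Asymptotic analysis*

All limits are taken as $n\to\infty$, and the proofs are in the Appendix. The first two assumptions are those of Rothman (2012). Both models satisfy them.

*Assumption* 1. The eigenvalues of $\Sigma_0$ lie in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$.

*Assumption* 2. There are constants $t_0,C_1>0$ with $\max_jE\{\exp(t_0X_{(j)}^2)\}\leqslant C_1$.

*Assumption* 3. We have $\log p/\log n\to\gamma\in(0,\infty)$ and $0\leqslant\tau=O[\{(np)^{-1}(s+1)\log p\}^{1/2}]$. The set $\Lambda\subset[0,1]$ is closed and nonrandom, and comes within $O\{(n\log n)^{-1/2}\}$ of every point of $[0,1]$.

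Under Assumption 1, the condition on $\tau$ is Rothman's with $s+1$ in place of $s$, so that a positive barrier is allowed when $s=0$. The choice $\Lambda=[0,1]$ is permitted.

*Assumption* 4. Either (a) $n_2=\lfloor n/\log n\rfloor$ and $N\geqslant1$ depends on $n$ in any way, or (b) $n_2/n$ has a limit in $(0,1)$ and $N$ is fixed.

Case (a) is the rule used by Rothman (2012), and includes averaging over all possible splits. Case (b) includes cross-validation with a fixed number of equal folds.

**Theorem 1.** *Suppose that $X$ follows Model* 1 *and that Assumptions* 3 *and* 4(a) *hold. For every $\alpha>0$ there is a $\delta>0$ such that*

$$
\liminf_{n\to\infty}\ \mathrm{pr}\bigl\{\|\hat\Theta_{\hat\lambda}-\Theta_0\|_F\geqslant\delta(n^{-1}p\log p)^{1/2}\bigr\}\geqslant1-\alpha .
$$

With the theoretical tuning parameter, the same error is $O_P\{(n^{-1}\log p)^{1/2}\}$. Selection therefore costs a factor of order $p^{1/2}$, and consistency is lost once $p$ is of order $n/\log n$. Model 2 extends the failure to the spectral norm and to multifold cross-validation.

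**Theorem 2.** *Suppose that Assumptions* 3 *and* 4 *hold and that $X$ follows Model* 2 *with $K\epsilon>\lim n/n_1$. Put $b_n=(n^{-1}p^{1-2\epsilon})^{1/2}$. With probability tending to one,* (i) $\|\hat\Sigma_{\hat\lambda}-\Sigma_0\|\geqslant\min(b_n,1/2)$ *and* (ii) $\varphi_{\max}(\hat\Sigma_{\hat\lambda})\geqslant b_n\,\varphi_{\min}(\hat\Sigma_{\hat\lambda})$.

If $\gamma>1$ and $\epsilon$ is small enough, then $b_n$ diverges as a power of $n$.

*Remark* 1. Both theorems also hold for soft thresholding (Rothman et al., 2009), that is, when $\mathcal T_\lambda(R)$ replaces $\hat\Theta_\lambda$ in the training and final fits. For that estimator, $\min(b_n,1/2)$ can be replaced by $b_n$.

The next result limits how much worse any example can be.

**Theorem 3.** *Suppose that Assumptions* 1–4 *hold, $\gamma<1$ and $s\log p=o(n)$. Let $\nu=p$ if the variables are uniformly bounded, and $\nu=p\log p$ otherwise. Put $\rho=(n^{-1}s\log p+\nu/n_2)^{1/2}$. Then* (i) $\|\hat\Theta_{\hat\lambda}-\Theta_0\|_F=O_P(\rho)$ *and* (ii) $\|\hat\Sigma_{\hat\lambda}-\Sigma_0\|\leqslant\|\hat\Sigma_{\hat\lambda}-\Sigma_0\|_F=O_P(\rho)$.

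For bounded variables under Assumption 4(a), $\rho$ has order $\{n^{-1}(s+p)\log p\}^{1/2}$. Thus, when $\gamma<1$ and $s=O(p)$, Theorems 1 and 3 agree up to a constant. In the same range, Theorems 2 and 3 show that the worst-case exponent of $p$ in the spectral error is $1/2$ under either splitting scheme. The unregularized sample covariance already achieves this exponent (Rudelson, 1999).

## 3. Tuning parameter selection

### 3·1. *Source of the error*

The following informal account may help in reading the proofs. In Model 1, $W_aW_{a'}=\chi_{a+a'}(U)$, so each sample correlation is repeated $p$ times. Suppose that $m$ of the distinct correlations exceed a threshold near their maximum. Each then does so by about $h=(n\log n)^{-1/2}$. Retaining them adds about $pmh^2$ to the loss, whereas the random part of (2) has size $ph(m/n_2)^{1/2}$. The random part dominates until $mh^2$ reaches $1/n_2$, by which point the loss is $p/n_2$.

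Donoho & Johnstone (1995) observed that an unbiased risk estimate can be too noisy to select a threshold for a very sparse mean vector. Here the repetition of entries multiplies the resulting loss by $p$, and no condition on the marginal distributions prevents it.

In Model 2 the Walsh block still dominates the criterion. The threshold that it selects is too low for the row of $Y_0$, whose entries have larger variance by (3). Cai & Liu (2011) emphasized the difficulty that unequal variances create for a common threshold. In our model, however, a sufficiently large multiple of $(n^{-1}\log p)^{1/2}$ works well, so the failure is due to selection.

### 3·2. *Scope*

The lower bounds use non-Gaussian data and a fine search over $\lambda$, so they do not conflict with the Gaussian results cited in § 1. We have not treated mean-centred sample covariances. Theorem 3 gives no bound when $\gamma\geqslant1$, and for unbounded variables it exceeds Theorem 1 by a factor $(\log p)^{1/2}$.

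A fixed positive barrier weight is not a remedy. The optimality conditions give $\hat\theta_{jj}=1+\tau(\hat\Theta_\lambda^{-1})_{jj}\geqslant1+\tau/\hat\theta_{jj}$, so the diagonal of $\hat\Theta_\lambda$ is then inconsistent for every $\lambda$.

## Appendix

### *Preliminary results*

We condition on the splits; all bounds are uniform in them. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote comparison up to positive constants for large $n$, and $C$ is a constant that may change. Put $\ell=\log n$ and $h=(n\ell)^{-1/2}$. The inequalities of Hoeffding, Bernstein, Harris, Rosenthal and Efron–Stein are used in their standard forms (Boucheron et al., 2013).

For any symmetric $R$, let $\Pi_\lambda(R)$ be the minimizer in (1). The subgradient equations say that $\Theta=\Pi_\lambda(R)$ if and only if, for some $Z$,

$$
\Theta=\mathcal T_\lambda(R+Z),\qquad\Theta\succeq0,\qquad Z\succeq0,\qquad Z\Theta=\tau I. \tag{A1}
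$$

**Lemma A1.** (i) *We have $\|\Pi_\lambda(R)-\Pi_{\lambda'}(R)\|_F\leqslant p|\lambda-\lambda'|$.*

(ii) *Let $R'$ be symmetric with $B=\mathcal T_\lambda(R')\succ0$. Put $D=\Pi_\lambda(R)-B$ and $x=\|R-R'+\tau B^{-1}\|_F$. Then $\|D\|_F\leqslant x$. If at most $M$ off-diagonal entries of $R'$ exceed $\lambda-h$ in absolute value, then $|D|_1\leqslant(p+M)^{1/2}x+x^2/h$.*

*Proof.* In (A1), $\Gamma=R+Z-\Theta$ is a subgradient of $\lambda|\Theta^-|_1$. Let $(\Theta',Z',\Gamma')$ be a second solution, with input $R''$ and parameter $\lambda'$, and put $D=\Theta-\Theta'$. We have $\langle Z-Z',D\rangle\leqslant0$. This follows from concavity of the log determinant if $\tau>0$, and from $Z\Theta=Z'\Theta'=0$ if $\tau=0$. Hence

$$
\|D\|_F^2+\langle\Gamma-\Gamma',D\rangle\leqslant\langle R-R'',D\rangle. \tag{A2}
$$

The subgradient inequalities give $\langle\Gamma-\Gamma',D\rangle\geqslant-|\lambda-\lambda'|\,|D|_1$, and $|D|_1\leqslant p\|D\|_F$. This proves (i).

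For (ii), (A1) shows that $B=\Pi_\lambda(R'')$ with $R''=R'-\tau B^{-1}$ and $\Gamma'=R'-B$. Every term $(\Gamma-\Gamma')_{ij}D_{ij}$ is now nonnegative, so $\|D\|_F\leqslant x$. If $i\ne j$ and $|r'_{ij}|\leqslant\lambda-h$, then $B_{ij}=0$ and the term is at least $h|D_{ij}|$. By (A2), these entries contribute at most $x^2/h$ to $|D|_1$. Apply the Cauchy–Schwarz inequality to the remaining entries. □

For a correlation matrix $R$, we have $\Pi_1(R)=\theta I$ with $\theta=1+\tau/\theta$. Part (i) therefore gives $\|\hat\Theta_\lambda\|_F\lesssim p$ for all $\lambda$.

We next study the Walsh block, assuming Assumptions 3 and 4. For nonzero $c\in\mathbb F_2^d$, let $y_{kc}$ and $v_{kc}$ be the means of $\chi_c(U_t)$ over the $k$th training and validation sets. The sign vectors $\{\chi_c(U_t)\}_{t\leqslant n}$ belonging to linearly independent indices $c$ are independent. In particular, they are pairwise independent. Define

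$$
g_c(\lambda)=N^{-1}\sum_k\eta_\lambda(y_{kc})v_{kc},\qquad L(\lambda)=\sum_{c\ne0}g_c(\lambda),\qquad Q(\lambda)=N^{-1}\sum_k\sum_{c\ne0}\eta_\lambda(y_{kc})^2,
$$

and $H=Q-2L$.

Let $m(\lambda)=2w\{1-\Phi(n_1^{1/2}\lambda)\}$, where $\Phi$ is the standard normal distribution function. Call $\lambda$ *critical* if $1\leqslant m(\lambda)\leqslant\ell^3$, and let $\lambda_0$ be the smallest critical value. Normal tail estimates show that, uniformly over critical $\lambda$,

$$
n_1\lambda^2\sim2\log w,\qquad m\{\lambda+O(h)\}\asymp m(\lambda),\qquad m(\lambda+xh)\leqslant m(\lambda)\exp(-x/C)\quad(x\geqslant0). \tag{A3}
$$

The tail probability at $x\geqslant0$ of a standardized sum of $j$ independent signs is asymptotic to the normal tail, uniformly for $x=o(j^{1/6})$ (Feller, 1968, Ch. VII). Together with Hoeffding's inequality, this gives

$$
w\,\mathrm{pr}(|y_{kc}|>u)=\{1+o(1)\}m(u)+O\{w\exp(-\ell^2/2)\}\qquad(0\leqslant u\leqslant1). \tag{A4}
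$$

Integrating, and using Minkowski's inequality and the independence of $y_{kc}$ and $v_{kc}$, we obtain for critical $\lambda$ and fixed $r\geqslant1$

$$
wE|\eta_\lambda(y_{kc})|^r\asymp m(\lambda)h^r,\qquad wE|g_c(\lambda)|^r\lesssim m(\lambda)h^rn_2^{-r/2}. \tag{A5}
$$

Under Assumption 4(a), $(n/n_1)^{1/2}\lambda=\lambda+O(h)$. The first estimate in (A5) then holds also for a mean of $n$ signs.

**Lemma A2.** (i) *If $n_1\lambda^2\sim2\log w$ and $j$ is fixed, then uniformly over distinct nonzero $c_1,\ldots,c_j$ and arbitrary $k_1,\ldots,k_j$,*

$$
\mathrm{pr}(|y_{k_ic_i}|>\lambda\text{ for }i=1,\ldots,j)\leqslant w^{-j}n^{o(1)}.
$$

(ii) *For critical $\lambda$, $\mathrm{var}\{L(\lambda)\}\asymp m(\lambda)h^2/n_2$.*

*Proof.* On the event in (i), one of the $2^j$ sums $\sum_t\sum_i\pm1(t\notin I_{k_i})\chi_{c_i}(U_t)$, with signs depending only on $i$, exceeds $jn_1\lambda$. The summands indexed by $t$ are independent, centred and bounded by $j$. By orthogonality of the Walsh functions, their total variance is $jn_1$. Bernstein's inequality gives the bound $2^j\exp\{-jn_1\lambda^2/(2+2j\lambda/3)\}$, proving (i).

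In (ii), the variance equals $(w-1)E(g_c^2)$, so the upper bound follows from (A5). For the lower bound, fix $c$ and write $x_t=\chi_c(U_t)$.

Under Assumption 4(a), let $\psi=1(\sum_tx_t>n_1\lambda)$. The tail estimates above give $wE(\psi)\asymp m(\lambda)$. For any split, with $y=y_{kc}$ and $v=v_{kc}$, we have $\psi=1\{v>-n_1(y-\lambda)/n_2\}$, so $E(v\psi\mid y)\geqslant0$.

For a large constant $C$, the event $\lambda+h<y\leqslant\lambda+Ch$ has probability $\gtrsim m(\lambda)/w$. On this event $n_1(y-\lambda)/n_2=O(n_2^{-1/2})$, so symmetry and the central limit theorem give $E(v\psi\mid y)\gtrsim n_2^{-1/2}$. When $y<-\lambda$, having $\psi=1$ requires $v>2n_1\lambda/n_2$, which has probability at most $\exp(-\ell^2/C)$. Averaging over splits yields $wE(g_c\psi)\gtrsim m(\lambda)hn_2^{-1/2}$. The lower bound follows from $E(g_c^2)\geqslant\{E(g_c\psi)\}^2/E(\psi)$.

Under Assumption 4(b), put $f_k=\eta_\lambda(y_{kc})$. This is an odd nondecreasing function of the signs outside $I_k$. We claim that $E(f_kx_tf_lx_{t'})\geqslant0$ for $t\in I_k$ and $t'\in I_l$. For $t=t'$ this is Harris's inequality. Otherwise write $f_k=a+x_{t'}b$ and $f_l=a'+x_tb'$, where $a,a',b,b'$ depend on neither sign and $b,b'\geqslant0$. The expectation is then $E(bb')\geqslant0$. Thus all cross terms in $E(g_c^2)$ are nonnegative, and $E(g_c^2)\geqslant E(f_1^2)/(Nn_2)$. Now apply (A5). □

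Put $m_*=1/(n_2h^2)$. It has order $\ell^2$ in case (a) and order $\ell$ in case (b). For $0<\beta\leqslant1$, define $\bar\lambda_\beta$ by $m(\bar\lambda_\beta)=\beta m_*$. This value is critical for large $n$.

**Lemma A3.** (i) *For every $\alpha>0$ there is a $\delta>0$ such that, for large $n$, with probability at least $1-\alpha$ some critical $\lambda\in\Lambda$ satisfies $H(\lambda)\leqslant-\delta/n_2$.*

(ii) *We have $\limsup_n n_2E\{\sup_{\lambda\geqslant\bar\lambda_\beta}|L(\lambda)|\}\leqslant C\beta^{1/2}$, where $C$ does not depend on $\beta$.*

*Proof.* Fix an integer $J$ and $\omega\geqslant4$. By (A3) and Assumption 3, there are $\lambda_1,\ldots,\lambda_J\in\Lambda$ with $m(\lambda_j)\asymp\omega^{-j}m_*$. Let $\sigma_j^2=\mathrm{var}\{L(\lambda_j)\}$. With constants free of $J$ and $\omega$, we have $\sigma_j\asymp\omega^{-j/2}/n_2$ and $E\{Q(\lambda_j)\}\asymp\omega^{-j}/n_2$. Hence

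$$
\mathrm{pr}\{Q(\lambda_j)>\sigma_j\text{ for some }j\}\leqslant C\omega^{-1/2}. \tag{A6}
$$

For $i>j$, pairwise independence, (A5) and Hölder's inequality with exponents $4/3$ and $4$ give

$$
|\mathrm{corr}\{L(\lambda_i),L(\lambda_j)\}|\leqslant C\frac{m(\lambda_i)^{3/4}m(\lambda_j)^{1/4}}{\{m(\lambda_i)m(\lambda_j)\}^{1/2}}\leqslant C\omega^{-1/4}. \tag{A7}
$$

We prove joint asymptotic normality by moments. Fix real $a_1,\ldots,a_J$, put $\zeta_c=\sum_ja_jg_c(\lambda_j)/\sigma_j$, and let $\zeta'_c$ be mutually independent copies of these centred variables. By (A5), $wE|\zeta_c|^r=O(m_*^{1-r/2})$. All cumulants of $\sum_c\zeta'_c$ of order at least three therefore tend to zero.

In the expansions of $E(\sum_c\zeta_c)^r$ and $E(\sum_c\zeta'_c)^r$, corresponding monomials have the same expectation unless their distinct indices are linearly dependent. There are $O(w^{u-1})$ such monomials with $u$ distinct indices. We claim that each has absolute expectation at most $w^{-u}n^{o(1)}$. For the independent copies this follows from (A5).

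For the original variables, expand the sums over $j$ and the averages over $k$. Each resulting product vanishes outside an event covered by Lemma A2(i). Each factor $\eta_{\lambda_j}(y_{kc})v_{kc}/\sigma_j$ is always $O(n)$, and by Hoeffding's inequality is $O(\ell^2)$ except with probability $4\exp(-\ell^2/2)$. This proves the claim. The two moments thus differ by at most $w^{-1}n^{o(1)}$, which tends to zero.

It follows that every subsequential limit of $\{L(\lambda_j)/\sigma_j\}_{j\leqslant J}$ is normal, with standard margins and correlations bounded as in (A7). As $\omega\to\infty$, the probability that all components of such a vector are at most one tends to $\Phi(1)^J$. Choose $J$ and then $\omega$ large. In view of (A6), with probability at least $1-\alpha$ some $j$ has $L(\lambda_j)>\sigma_j\geqslant Q(\lambda_j)$. Then $H(\lambda_j)\leqslant-\sigma_j$, which proves (i).

For (ii), use $\eta_\lambda(y)=\int_\lambda^1\mathrm{sign}(y)1(|y|>u)\,du$. The variables $v_{kc}$ $(c\ne0)$ are uncorrelated, have variance $1/n_2$, and are independent of the $k$th training set. By (A3) and (A4), the expected supremum is at most

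$$
\int_{\bar\lambda_\beta}^1\{w\,\mathrm{pr}(|y_{kc}|>u)/n_2\}^{1/2}\,du\lesssim h(\beta m_*/n_2)^{1/2}=\beta^{1/2}/n_2.\qquad\square
$$

The next lemma connects $H$ to the criterion (2). Its proof does not require $\mathcal T_\lambda(R_k)$ to be positive definite.

**Lemma A4.** *In either model, for every $\alpha>0$ there is a $\beta>0$ such that $\limsup_n\mathrm{pr}(\hat\lambda>\bar\lambda_\beta)\leqslant\alpha$.*

*Proof.* We first show that

$$
E\sup_{\lambda\geqslant\lambda_0}\Bigl|\mathrm{CV}(\lambda)-N^{-1}\sum_k\|S_k^+-V_k\|_F^2-wH(\lambda)\Bigr|=o(w/n). \tag{A8}
$$

By the triangle inequality it suffices to treat one split $k$. Let $M_1$ count the nonzero $c$ with $|y_{kc}|>\lambda_0-h$. Let $M_2$ count the off-diagonal entries of $R_k$ outside the Walsh block that exceed $\lambda_0-h$ in absolute value. In Model 1, $M_2=0$ and we set $\epsilon=1/4$.

Lemma A2(i) gives $E(M_1^r)\leqslant n^{o(1)}$ for every fixed $r$. With Hoeffding's inequality, this shows that the event

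$$
|S_k-I|_\infty\leqslant\ell n^{-1/2},\qquad|V_k-I|_\infty\leqslant\ell^2n^{-1/2},\qquad M_1\leqslant n^{1/4}
$$

fails with probability smaller than any power of $1/n$. All quantities in (A8) are bounded by a fixed power of $n$, so we may work on this event.

On it, sample correlations and covariances agree up to a factor $1+o(1)$. By Bernstein's inequality, an entry whose product variance is at most $v$ is counted in $M_2$ with probability at most $w^{-1/v}n^{o(1)}$. Thus (3) gives

$$
E(M_2)\leqslant n^{o(1)}\{q+q^2w^{-1/(1+\epsilon)}\}+2q\leqslant w^{1-\epsilon}n^{o(1)}.
$$

For $\lambda\geqslant\lambda_0$, form $R'$ from $R_k$ by truncating to $[-\lambda,\lambda]$ the off-diagonal entries outside the Walsh block. Then $\mathcal T_\lambda(R')=I+T$, where $T$ is supported on that block and $T_{aa'}=\eta_\lambda(y_{k,a+a'})$ for $a\ne a'$. Bounding row sums gives $\|T\|\leqslant M_1\ell n^{-1/2}\leqslant1/2$. Since $\tau^2p=O(\ell/n)$, Lemma A1(ii) shows that $D=\hat\Theta_{k\lambda}-I-T$ satisfies

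$$
\|D\|_F^2\leqslant n^{-1+o(1)}(M_2+1),\qquad|D|_1\leqslant n^{-1/2+o(1)}\{(p+wM_1+M_2)(M_2+1)\}^{1/2}. \tag{A9}
$$

These bounds do not depend on $\lambda$.

The Walsh variables have sample variance one. Hence $\hat\Sigma_{k\lambda}=S_k^++T+\tilde D$, where $\tilde D=(S_k^+)^{1/2}D(S_k^+)^{1/2}$, and

$$
\begin{aligned}
\|\hat\Sigma_{k\lambda}-V_k\|_F^2={}&\|S_k^+-V_k\|_F^2+w\sum_{c\ne0}\{\eta_\lambda(y_{kc})^2-2\eta_\lambda(y_{kc})v_{kc}\}\\
&+2\langle\tilde D,S_k^++T-V_k\rangle+\|\tilde D\|_F^2 .
\end{aligned}
$$

We have $|S_k^++T-V_k|_\infty\leqslant n^{-1/2+o(1)}$. By (A9) and the Cauchy–Schwarz inequality, the expected supremum of the absolute value of the second line is at most $w^{1-\epsilon/2}n^{-1+o(1)}$. This proves (A8).

Take $\delta$ from Lemma A3(i), applied with $\alpha/2$. Since $H\geqslant-2|L|$, Lemma A3(ii) allows us to choose $\beta$ so that $\inf_{\lambda\geqslant\bar\lambda_\beta}H(\lambda)\geqslant-\delta/(2n_2)$ with probability at least $1-\alpha/2$. When both events occur and the supremum in (A8) is less than $\delta w/(4n_2)$, no $\lambda\geqslant\bar\lambda_\beta$ minimizes (2) over $\Lambda$. □

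### *Proofs of the main results*

*Proof of Theorem* 1. Take $\beta$ from Lemma A4 and write $\bar\lambda=\bar\lambda_\beta$. Let $r_c=n^{-1}\sum_t\chi_c(U_t)$ and $F^2=\sum_{c\ne0}\eta_{\bar\lambda}(r_c)^2$. The full-sample version of (A5) and pairwise independence give $E(F^2)\asymp\beta/n_2$ and $\mathrm{var}(F^2)=O(m_*h^4)=o(n_2^{-2})$.

Put $x=\delta n_2^{-1/2}$, and let $M$ count the nonzero $c$ with $|r_c|>\bar\lambda-3x$. For small $\delta>0$, Hoeffding's inequality gives

$$
E(M)\leqslant2w\exp\{-n(\bar\lambda-3x)^2/2\}\leqslant n^{3\delta(2\gamma)^{1/2}+o(1)}.
$$

We can therefore fix $\delta$ so that $F>2x$ and $M\leqslant n^{1/2}$ with probability tending to one. We claim that on this event, for large $n$, $\|\hat\Theta_\lambda-I\|_F>p^{1/2}x$ for all $\lambda\leqslant\bar\lambda$.

Suppose that the claim fails at $\lambda$. The matrix $R$ is invariant under translations of $\mathbb F_2^d$, and the minimizer in (1) is unique. Hence $(\hat\Theta_\lambda-I)_{aa'}=\Delta_{a+a'}$ for numbers $\Delta_c$ with $\sum_c\Delta_c^2\leqslant x^2$. In (A1), $Z\succeq0$ has diagonal entries $\Delta_0$, so $|Z|_\infty\leqslant x$ and $|\Delta_c-\eta_\lambda(r_c)|\leqslant x$ for $c\ne0$.

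Some $|r_c|$ with $c\ne0$ exceeds $\bar\lambda$, because $F>0$. This forces $\lambda\geqslant\bar\lambda-2x$. By (A1) again, $\Delta_c\ne0$ for $c\ne0$ implies $|r_c|>\bar\lambda-3x$. Consequently

$$
\|\hat\Theta_\lambda-I\|\leqslant\sum_c|\Delta_c|\leqslant(M+1)^{1/2}x\leqslant1/2 .
$$

Thus $\|Z\|_F=\tau\|\hat\Theta_\lambda^{-1}\|_F\leqslant2\tau p^{1/2}$, and (A1) yields $\|\hat\Theta_\lambda-I\|_F\geqslant p^{1/2}(F-2\tau)$. Since $\tau=o(x)$, this exceeds $p^{1/2}x$, a contradiction. The theorem follows from Lemma A4 and $1/n_2\asymp n^{-1}\log p$. □

*Proof of Theorem* 2. Define $\lambda'$ by $m(\lambda')=1$. By Lemma A4, $\mathrm{pr}(\hat\lambda\leqslant\lambda')\to1$. Index the rows belonging to $Y_0,\ldots,Y_q$ by $0,\ldots,q$, and let $n_\xi=\sum_t\xi_t$. With probability tending to one, $|n_\xi/n-\pi|\leqslant n^{-1/4}$, and then all sample variances are uniformly $1+o(1)$.

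Condition on the observations of $\xi$ and $e_0$. The correlations $r_{01},\ldots,r_{0q}$ are then independent, and each is $\{K/(ns_{11})\}^{1/2}$ times a standardized sum of $n_\xi$ independent signs. By the tail estimate used in (A4), each exceeds $\lambda'+n^{-1/2}$ in absolute value with probability $w^{-\epsilon'+o(1)}$, where $\epsilon'=K^{-1}\lim n/n_1<\epsilon$.

By Chebyshev's inequality, the number that do so is $w^{1-\epsilon-\epsilon'+o(1)}$ with probability tending to one. Hence there is a sequence $a_n$ with $a_n/b_n\to\infty$ such that, with probability tending to one,

$$
a_n\leqslant\Bigl\{\sum_{j=1}^q\eta_{\hat\lambda}(r_{0j})^2\Bigr\}^{1/2}\leqslant\Bigl(\sum_{j=1}^q\hat\theta_{0j}^2\Bigr)^{1/2}+\|Z\|. \tag{A10}
$$

Here $\hat\Theta=\hat\Theta_{\hat\lambda}$, and the second inequality follows from (A1).

The first term on the right of (A10) is at most $2\|\hat\Sigma_{\hat\lambda}-I\|$. If $\|\hat\Sigma_{\hat\lambda}-I\|\leqslant1/2$, then $\|Z\|\leqslant4\tau=o(a_n)$. It follows that $\|\hat\Sigma_{\hat\lambda}-I\|\geqslant a_n/4\geqslant b_n$, which proves (i).

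Part (ii) is trivial if $\hat\Theta$ is singular. Otherwise $1\leqslant\hat\theta_{jj}\leqslant1+\tau/\varphi_{\min}(\hat\Theta)$, so $\varphi_{\max}(\hat\Theta)\geqslant1$ and $\varphi_{\min}(\hat\Theta)\leqslant2$. Then (A10) gives

$$
a_n\leqslant\varphi_{\max}(\hat\Theta)+\tau/\varphi_{\min}(\hat\Theta)\leqslant3\varphi_{\max}(\hat\Theta)/\varphi_{\min}(\hat\Theta).
$$

Rescaling by the sample standard deviations changes this ratio by a factor $1+o(1)$. □

*Proof of Remark* 1. In Lemma A4 the matrix $D$ becomes $R_k-R'$. It has at most $M_2$ nonzero entries, each of size $O(\ell n^{-1/2})$, so (A9) and the lemma remain valid. The conclusions follow from $F>2x$ and the first inequality in (A10). □

*Proof of Theorem* 3. Put $\rho_0=(\nu/n_2)^{1/2}$. The hypotheses imply that $\rho\to0$, that $\tau p^{1/2}=O(\rho)$, and that $\rho_0$ is at most a negative power of $n$.

*Step* 1: moments of the validation error. By Jensen's inequality, $E\{\exp(t_0\|X\|^2/p)\}\leqslant C_1$. For each fixed $r\geqslant2$ there is therefore a $C$ such that

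$$
E\{\|X\|^{2r}1(\|X\|^2>C\nu)\}\leqslant n^{-1}. \tag{A11}
$$

For symmetric $A$ with $\|A\|_F\leqslant1$, we have $|X^{\mathrm T}AX|^r\leqslant\|X\|^{2r-2}\|AX\|^2$ and $E\|AX\|^2\leqslant\kappa_2$. Thus $E|X^{\mathrm T}AX|^r\lesssim\nu^{r-1}$. Rosenthal's inequality shows that $G_k(A)=\langle A,V_k-\Sigma_0\rangle$ satisfies

$$
\{E|G_k(A)|^r\}^{1/r}\lesssim\rho_0\|A\|_F \tag{A12}
$$

for every symmetric $A$. Also, $\|V_k-\Sigma_0\|_F$ has $L^4$ norm $O(pn_2^{-1/2})$.

*Step* 2: uniformity in $\lambda$. Put $A_{k\lambda}=\hat\Sigma_{k\lambda}-\Sigma_0$ and $\Xi_k=\sup_\lambda\{2|G_k(A_{k\lambda})|-\|A_{k\lambda}\|_F^2/2\}_+$. We show that

$$
E(\Xi_k)\lesssim\rho_0^2. \tag{A13}
$$

For large $C$, the event $\mathcal A_k=\{|S_k-\Sigma_0|_\infty\leqslant C(\ell/n)^{1/2}\}$ fails with probability $O(n^{-20})$. Since $\Xi_k\leqslant2\|V_k-\Sigma_0\|_F^2$, its complement contributes negligibly. Condition on a training set in $\mathcal A_k$. Let $\Lambda_x=\{\lambda\in[0,1]:\|A_{k\lambda}\|_F\leqslant x\}$ and $Y(x)=\sup_{\lambda\in\Lambda_x}|G_k(A_{k\lambda})|$, with $Y(x)=0$ if $\Lambda_x$ is empty.

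Suppose first that $x\leqslant\kappa_1/2$. On $\Lambda_x$, the inverse of $\hat\Theta_{k\lambda}$ is bounded in spectral norm. The matrices $Z$ in (A1) therefore differ from one another by $O(\tau x)$ in Frobenius norm. Fix one of them, $Z'$, and put

$$
A'_\lambda=(S_k^+)^{1/2}\mathcal T_\lambda(R_k+Z')(S_k^+)^{1/2}-\Sigma_0 .
$$

Then $\|A_{k\lambda}-A'_\lambda\|_F\lesssim\tau x$ on $\Lambda_x$. Replacing $A_{k\lambda}$ by $A'_\lambda$ changes $Y(x)$ by a variable with $L^4$ norm $O(\tau xpn_2^{-1/2})=O(\rho_0x)$.

Each entry of $A'_\lambda$ is monotone in $\lambda$. For $\lambda_1<\cdots<\lambda_J$ in $\Lambda_x$, it follows that

$$
\sum_{j<J}\|A'_{\lambda_{j+1}}-A'_{\lambda_j}\|_F^2\leqslant\|A'_{\lambda_J}-A'_{\lambda_1}\|_F^2\lesssim x^2 .
$$

Hence $\{A'_\lambda:\lambda\in\Lambda_x\}$ has a $2^{-i}x$-net with $O(4^i)$ points for each $i\geqslant0$. Link each point of a net to a nearest point of the preceding net. By (A12), the largest increment of $G_k$ at level $i$ has $L^4$ norm $O(4^{i/4}2^{-i}\rho_0x)$. Summing over $i$ gives $E\{Y(x)^4\}\lesssim\rho_0^4x^4$.

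If $x>\kappa_1/2$, take an $n^{-3}$-net of $\Lambda_x$ with $O(n^3)$ points. By Lemma A1(i) and (A12), for any fixed $r\geqslant4$ the $L^4$ norm of $Y(x)$ is $O(n^{3/r}\rho_0x+p^2n^{-3}n_2^{-1/2})$. Choose $r$ so that $n^{3/r}\leqslant\rho_0^{-1/2}$. Then $E\{Y(x)^4\}\lesssim\rho_0^2x^4$.

Finally, set $x_i=2^i\rho_0$ and use $(a-b)_+\leqslant a^4/b^3$ for $a\geqslant0$ and $b>0$. This gives

$$
\begin{aligned}
E(\Xi_k)&\leqslant2E\{Y(\rho_0)\}+\sum_{i\geqslant1}E\{2Y(x_i)-x_i^2/8\}_+\\
&\lesssim\rho_0^2+\sum_{x_i\leqslant\kappa_1/2}\frac{\rho_0^4}{x_i^2}+\sum_{x_i>\kappa_1/2}\frac{\rho_0^2}{x_i^2}\lesssim\rho_0^2,
\end{aligned}
$$

which proves (A13).

*Step* 3: error of a training estimator. Choose a nonrandom $\lambda^*\in\Lambda$ of order $(\ell/n)^{1/2}$ that exceeds $|R_k-\Theta_0|_\infty$ on $\mathcal A_k$. On this event $\|\mathcal T_{\lambda^*}(R_k)-\Theta_0\|_F\leqslant2\lambda^*s^{1/2}=o(1)$. Lemma A1(ii), with $R'=R_k$, then gives $\|\hat\Theta_{k\lambda^*}-\Theta_0\|_F\lesssim\rho$. For every $\lambda$,

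$$
A_{k\lambda}=(S_k^+)^{1/2}(\hat\Theta_{k\lambda}-\Theta_0)(S_k^+)^{1/2}+\{(S_k^+)^{1/2}\Theta_0(S_k^+)^{1/2}-\Sigma_0\}. \tag{A14}
$$

On $\mathcal A_k$ the term in braces has Frobenius norm $O(\|S_k^+-\Sigma_0^+\|_F)$, whose second moment is $O(p/n)$. Off $\mathcal A_k$, use $\|\hat\Sigma_{k\lambda}\|_F\lesssim p\,\mathrm{tr}(S_k)$ and the Cauchy–Schwarz inequality. Together these give $E\|A_{k\lambda^*}\|_F^2\lesssim\rho^2$.

Expanding $\mathrm{CV}(\hat\lambda)\leqslant\mathrm{CV}(\lambda^*)$ yields

$$
\sum_k\|A_{k\hat\lambda}\|_F^2\leqslant\sum_k\bigl(3\|A_{k\lambda^*}\|_F^2+4\Xi_k\bigr).
$$

By (A13), some nonrandom $k$ has $E\|A_{k\hat\lambda}\|_F^2\lesssim\rho^2$. Fix this $k$. By (A14), $\|\hat\Theta_{k\hat\lambda}-\Theta_0\|_F=O_P(\rho)=o_P(1)$. The corresponding $Z$ in (A1) thus has Frobenius norm $O_P(\tau p^{1/2})$, and

$$
\|\mathcal T_{\hat\lambda}(R_k)-\Theta_0\|_F=O_P(\rho). \tag{A15}
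$$

*Step* 4: refitting. We show that (A15) holds with $R$ in place of $R_k$. For the $s$ nonzero off-diagonal entries of $\Theta_0$, this follows from $|R-R_k|_\infty=O_P\{(\ell/n)^{1/2}\}$. For the zero entries, define

$$
f_\lambda(M)=\Bigl\{\sum_{(i,j):\,\theta_{0ij}=0}\eta_\lambda(m_{ij})^2\Bigr\}^{1/2}.
$$

This function is convex and $1$-Lipschitz in $M$ for the Frobenius norm, and is nonincreasing in $\lambda$.

Keeping $\hat\lambda$ unchanged, rescale the variables to have unit population variance. This does not affect $R$ or $R_k$. We then have $r_{ij}=s_{ij}[1+O_P\{(\ell/n)^{1/2}\}]$ uniformly in $i,j$, and $f_0(S)=O_P(pn^{-1/2})$. Therefore

$$
\sup_\lambda|f_\lambda(R)-f_\lambda(S)|=O_P(p\ell^{1/2}/n)=o_P(\rho).
$$

The same holds for $R_k$ and $S_k$. Thus $f_{\hat\lambda}(S_k)=O_P(\rho)$ by (A15), and it suffices to bound $f_{\hat\lambda}(S)$.

Put $\mu(\lambda)=E\{f_\lambda(S_k)\}$. Since $S$ is the average of the sample covariances of all subsets of size $n_1$, Jensen's inequality gives $E\{f_\lambda(S)\}\leqslant\mu(\lambda)$. Let $A$ be a symmetric subgradient of $f_\lambda$ at $S_k$, so that $\|A\|_F\leqslant1$, and let $X'_t$ be independent copies of the observations. The one-sided Efron–Stein inequality gives

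$$
\begin{aligned}
\mathrm{var}\{f_\lambda(S_k)\}&\leqslant n_1^{-2}\sum_{t\notin I_k}E(X_t^{\mathrm T}AX_t-X_t'^{\mathrm T}AX'_t)^2\\
&\lesssim n_1^{-1}\Bigl\{E\Bigl(\|S_k\|\max_{t\notin I_k}\|X_t\|^2\Bigr)+\nu\Bigr\}.
\end{aligned}
$$

For independent nonnegative definite $p\times p$ matrices $M_t$ with $\|M_t\|\leqslant x$, the matrix Chernoff inequality states that $E\|\sum_tM_t\|\lesssim\|\sum_tE(M_t)\|+x\log p$ (Tropp, 2012). Apply it to $X_tX_t^{\mathrm T}1(\|X_t\|^2\leqslant C\nu)$, and use (A11) and $\nu\log p=o(n)$. We obtain $\mathrm{var}\{f_\lambda(S_k)\}\lesssim\nu/n\leqslant\rho^2$, uniformly in $\lambda$.

The function $\mu$ is continuous and decreases to zero. Given $b>0$, let $\tilde\lambda$ be the smallest $\lambda\geqslant0$ with $\mu(\lambda)\leqslant b\rho$. Either $\tilde\lambda=0$ or $\mu(\tilde\lambda)=b\rho$, so Chebyshev's inequality gives

$$
\mathrm{pr}(\hat\lambda<\tilde\lambda)\leqslant\mathrm{pr}\{f_{\hat\lambda}(S_k)\geqslant b\rho/2\}+C/b^2 .
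$$

If $\hat\lambda\geqslant\tilde\lambda$, then $f_{\hat\lambda}(S)\leqslant f_{\tilde\lambda}(S)$, and the latter exceeds $b^2\rho$ with probability at most $1/b$. Letting $b\to\infty$ shows that $f_{\hat\lambda}(S)=O_P(\rho)$.

Hence $\|\mathcal T_{\hat\lambda}(R)-\Theta_0\|_F=O_P(\rho)$. Part (i) follows from Lemma A1(ii) with $R'=R$. Part (ii) follows from the full-sample version of (A14) on the original scale. □

## References

Bickel, P. J. & Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–604.

Boileau, P., Hejazi, N. S., van der Laan, M. J. & Dudoit, S. (2021). Cross-validated loss-based covariance matrix estimator selection in high dimensions. arXiv:2102.09715.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

Cai, T. & Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *J. Am. Statist. Assoc.* **106**, 672–84.

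Donoho, D. L. & Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Am. Statist. Assoc.* **90**, 1200–24.

Fang, Y., Wang, B. & Feng, Y. (2013). Tuning parameter selection in regularized estimations of large covariance matrices. arXiv:1308.3416.

Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. New York: Wiley.

Lyu, Z., Tai, W. M., Kolar, M. & Aragam, B. (2024). Inconsistency of cross-validation for structure learning in Gaussian graphical models. arXiv:2312.17047.

Rothman, A. J. (2012). Positive definite estimators of large covariance matrices. *Biometrika* **99**, 733–40.

Rothman, A. J., Bickel, P. J., Levina, E. & Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Statist.* **2**, 494–515.

Rothman, A. J., Levina, E. & Zhu, J. (2009). Generalized thresholding of large covariance matrices. *J. Am. Statist. Assoc.* **104**, 177–86.

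Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* **164**, 60–72.

Rudelson, M. & Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Commun. Pure Appl. Math.* **61**, 1025–45.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389–434.

Xue, L., Ma, S. & Zou, H. (2012). Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *J. Am. Statist. Assoc.* **107**, 1480–91.
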